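# The Price of Variance Reduction in Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance Reduced Local SGD (VRL-SGD) corrects the gradients of each worker in order to cope with non-identical data. The correction is usually regarded as harmless when the data are identical. We show that it is not. Consider an $L$-smooth, $\rho$-weakly convex objective with initial gap $D$. On identical data, Local SGD reaches squared gradient norm $\epsilon$ with $O(\rho D/\epsilon)$ communications. We construct five-dimensional problems with identical data on which VRL-SGD needs $\Omega(\sqrt{L\rho}\,D/\epsilon)$ communications, for every learning rate and every period that is not exponentially long. One slightly noisy gradient per worker is enough, because the corrections amplify it into lasting disagreement. We also prove that this is the worst that can happen. If the local Hessians differ from the global one by at most $\delta$, the communication complexity of optimally tuned VRL-SGD is $\Theta(\sqrt{L(\rho+\delta)}\,D/\epsilon)$.

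## 1 Introduction

Communication often dominates the cost of distributed training. Local SGD (Stich, 2019) reduces it by letting each worker take $k$ steps with learning rate $\gamma$ before the models are averaged. When the workers hold different data, their models drift apart during these steps. VRL-SGD (Liang et al., 2019) measures the drift in each period and subtracts it in the next one. The same recursion is the practical version ("Option II") of SCAFFOLD (Karimireddy et al., 2020), with full participation and server step one.

Liang et al. analyze VRL-SGD under the condition $72k^2\gamma^2L^2\le1$. Their bound therefore requires order $LD/\epsilon$ communications, however much local work is done and however similar the data are. They also report that VRL-SGD matches Local SGD in the *identical case*. In that case Local SGD is now known to allow much longer periods. It only needs $k\gamma\rho\lesssim1$, where $\rho\le L$ bounds the negative curvature (Luo et al., 2025). This raises two questions. How far can the condition of Liang et al. be relaxed? Does VRL-SGD keep up with Local SGD when it is relaxed?

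In this paper we answer both. Once an initial transient is discarded, one of the two factors $L$ in the condition can be replaced by $\rho+\delta$. The other cannot be replaced, even on identical data.

Our contributions are as follows.

- We prove a lower bound of $\Omega(\sqrt{L\rho}\,D/\epsilon)$ communications for VRL-SGD in the *identical case*. Variance reduction can thus cost an unbounded factor $\sqrt{L/\rho}$ over Local SGD.
- We prove a lower bound of $\Omega(\sqrt{L\delta}\,D/\epsilon)$ in the *non-identical case*, with a convex objective and exact gradients.
- We prove convergence under the weaker condition $k^2\gamma^2L(\rho+\delta)\lesssim1$. The resulting complexity matches the two lower bounds up to a universal constant.

## 2 Related Work

Guarantees that exploit Hessian similarity mostly concern corrections computed from fresh gradients at a common point, as in "Option I" of SCAFFOLD. Karimireddy et al. (2020) treat quadratics. Luo et al. (2025) obtain $O((\rho+\sqrt{L\delta})D/\epsilon)$ communications for general objectives. Tovmasyan et al. (2026) obtain sharp rates linear in $\delta$ for convex objectives, and for non-convex objectives when one selected worker takes the local steps. Patel et al. (2022) reach linear dependence with another method. These methods spend extra gradient evaluations and messages on their corrections, which VRL-SGD avoids. ProxSkip (Mishchenko et al., 2022) uses the correction of VRL-SGD at random times and is accelerated on strongly convex problems. For VRL-SGD on general non-convex problems, we know of no earlier bound better than $O(LD/\epsilon)$.

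Several studies find side effects of the correction. Mangold et al. (2025) show that it leaves a stationary bias. On identical data, Tang and Peng (2026) show that it enlarges the second-order bias of Local SGD, by a factor below $5/3$. Tovmasyan et al. (2026) prove a lower bound with identical workers, where the cause is partial participation. Khandelwal et al. (2026) link empirical failures of SCAFFOLD to the edge of stability. Our separation is polynomial, and it holds with full participation and arbitrarily small learning rates. Table 1 compares the rates.

**Table 1.** Communications in units of $D/\epsilon$, when enough local steps are allowed.

| Method | Reference | Identical data | Non-identical data |
|---|---|---|---|
| Local SGD | Luo et al. (2025) | $O(\rho)$ | extra assumptions |
| SCAFFOLD, fresh gradients | Luo et al. (2025) | $O(\rho)$ | $O(\rho+\sqrt{L\delta})$ |
| VRL-SGD | Liang et al. (2019) | $O(L)$ | $O(L)$ |
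| VRL-SGD | This paper | $\Theta(\sqrt{L\rho})$ | $\Theta(\sqrt{L(\rho+\delta)})$ |

We borrow four ideas. Rotating coefficients are a classical source of instability in differential equations (Markus and Yamabe, 1960). The asymmetric quadratic in our second example comes from Woodworth et al. (2020) and Glasgow et al. (2022). Our upper bound uses a perturbed form of the sharp gradient descent bound of Drori and Teboulle (2014). It applies that bound with another iterate as the comparison point, in the spirit of Shamir and Zhang (2013).

## 3 Preliminary

### 3.1 Problem definition

There are $N\ge2$ workers, who minimize
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi).$$
In the *identical case* all workers have the same loss and the same distribution.

### 3.2 Notations

- $x_i^t$ is the model of worker $i$ at iteration $t$, and $\hat x^t$ is the average of these models.
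- $R$ is the number of communications, $T=kR$ is the number of iterations, and $\tau=k\gamma$.
- $\hat x_r=\hat x^{rk}$ is the $r$-th communicated model.
- $\zeta_0^2=\frac1N\sum_i\|\nabla f_i(\hat x^0)-\nabla f(\hat x^0)\|^2$.
- $c$ and $C$ are positive universal constants whose values may change between occurrences.

### 3.3 Assumptions

**Assumption 1** (as in Liang et al.). Each $f_i$ has an $L$-Lipschitz gradient. Stochastic gradients are unbiased and have variance at most $\sigma^2$. Samples are independent across workers and iterations.

**Assumption 2.** For some $\rho\in[0,L]$, $\delta\in[0,2L]$ and $D>0$:

1. **Weak convexity:** $f+\frac\rho2\|\cdot\|^2$ is convex.
2. **Hessian similarity:** each $f_i-f$ has a $\delta$-Lipschitz gradient.
3. **Initial gap:** $f(\hat x^0)-\inf f\le D$.

Assumption 1 implies the first two items with $\rho=L$ and $\delta=2L$. The identical case has $\delta=\zeta_0=0$.

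## 4 Algorithm

### 4.1 Variance Reduced Local SGD

All workers start at $\hat x^0$ with corrections $\Delta_i=0$. In each period, worker $i$ takes $k$ steps
$$x_i\leftarrow x_i-\gamma\big(\nabla f_i(x_i,\xi_i)-\Delta_i\big).\tag{1}$$
The workers then compute their average $\hat x$ and set
$$\Delta_i\leftarrow\Delta_i+(\hat x-x_i)/\tau,\qquad x_i\leftarrow\hat x.\tag{2}$$
Local SGD keeps $\Delta_i=0$ throughout. The corrections always sum to zero. If $g_i^t$ are the stochastic gradients of the period just finished, then (1) and (2) give
$$\Delta_i=\frac1k\sum_t\Big(g_i^t-\frac1N\sum_jg_j^t\Big).\tag{3}$$

### 4.2 Why the correction can hurt

This subsection gives intuition only. Suppose two workers have identical data and their corrections differ by a small vector $u$. They finish the period about $\tau Pu$ apart, for some matrix $P$, and (2) replaces $u$ by $(I-P)u$. On a convex quadratic with $\gamma L\le1$ we have $0\prec P\preceq I$, so $u$ shrinks.

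Now let the workers descend a narrow valley that twists by three quarters of a turn in each period. The displacement caused by $u$ is carried around by the twist and can end up pointing against $u$. Update (2) then acts with the wrong sign, and $u$ grows exponentially.

Negative curvature $\rho$ allows a twisted valley whose width is $\sqrt{\tau\rho}$ times the distance traveled per period. If the valley floor is also bent, the average of two separated workers lies on a steep wall. This multiplies the usual squared gradient $D/(\tau R)$ by $1+\tau^2L\rho$. The product is at least $\sqrt{L\rho}\,D/R$ for every $\tau$.

## 5 Theoretical Analysis

All instances below satisfy Assumptions 1 and 2. We begin with the identical case.

**Theorem 5.1.** *Let $N\ge2$, $L,D,\sigma,\gamma>0$, $\rho\in[0,L]$ and $k,R\ge1$. Put $\ell=\log(e+k^2LD/\sigma^2)$. There is an instance with identical data, in dimension at most five, on which VRL-SGD satisfies both of the following with probability at least $1/2$.*

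*(a) For all integers $r\in[C\ell,R]$ and $t\in[(r-c)k,rk]$,*
$$\|\nabla f(\hat x^t)\|^2\ge c\min\Big\{LD,\ \frac DR\Big(\frac1\tau+L\min\Big\{1,\ \tau\rho+\frac1R\Big\}\Big)\Big\}.$$

*(b) For all $0\le r\le R$,*
$$\|\nabla f(\hat x_r)\|^2\ge c\min\Big\{\frac{\sqrt{L\rho}\,D}R,\ \frac{\rho D}{\ell^2}\Big\}.$$

The proof is in Appendix C. The noise level enters only through the logarithm $\ell$. The next theorem, proved in Appendix D, accounts for $\delta$.

**Theorem 5.2.** *Let $N\ge2$, $L,D,\gamma>0$, $\delta\in(0,2L]$, $k\ge1$ and $R\ge\max\{1,(L/\delta)^{3/2}\}$. There is an instance with convex $f$, exact gradients and $\zeta_0=0$ on which VRL-SGD satisfies*
$$\|\nabla f(\hat x_r)\|^2\ge c\sqrt{L\delta}\,D/R\qquad\text{for all }0\le r\le R.$$

The following upper bound, proved in Appendix E, matches both examples.

**Theorem 5.3.** *If $k^2\gamma^2L(\rho+\delta)\le c$ and $k\ge C(1+\tau L)$, then VRL-SGD satisfies*
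$$\frac1{\lceil R/2\rceil}\sum_{r=\lfloor R/2\rfloor+1}^R\mathbb E\|\nabla f(\hat x_r)\|^2\le C\Big(1+\tau L\,e^{-cR/(1+\tau L)}\Big)\frac{D+\tau\zeta_0^2}{\gamma T}+C\frac{(1+\tau L)^2\sigma^2}k.$$

For $\tau L\ge1$ the last term has order $k\gamma^2L^2\sigma^2$, as in Liang et al. Tuning the parameters gives the communication complexity (Appendix F).

**Corollary 5.4.** *Fix $N\ge2$, $L,D,\sigma>0$, and $\rho,\delta$ with $\rho+\delta>0$. Let $R(\epsilon)$ be the least $R$ for which some $\gamma$ and some $k\le\exp(\epsilon^{-1/3})$ guarantee $\mathbb E\min_{r\le R}\|\nabla f(\hat x_r)\|^2\le\epsilon$ on all instances with $\zeta_0=0$. For all sufficiently small $\epsilon$,*
$$c\,\frac{\sqrt{L(\rho+\delta)}\,D}\epsilon\le R(\epsilon)\le C\,\frac{\sqrt{L(\rho+\delta)}\,D}\epsilon.$$
*The upper bound is attained with a period $k=O(1/\epsilon)$.*

**Remark 5.5. Comparison with Local SGD.** In the identical case, Local SGD with $\gamma L\le1$ and $\tau\rho\le1$ satisfies
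$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\hat x^t)\|^2\le\frac{2D}{\gamma T}+\frac{\gamma L\sigma^2}N+e^2k\gamma^2L^2\sigma^2.\tag{4}$$
This rate is due to Luo et al. (2025). Appendix F recalls the argument and extends it, up to a constant, to the communicated models. With $\tau=1/\rho$ and $k$ of order $1/\epsilon$, Local SGD needs $O(\rho D/\epsilon)$ communications. VRL-SGD needs $\Omega(\sqrt{L/\rho})$ times as many. By Table 1, the same gap separates the two ways of forming corrections in SCAFFOLD.

**Remark 5.6. Convex objectives.** Liang et al. average over all iterations, including the early ones. Apply Theorem 5.1(a) with $\rho=0$ and horizon $n=\lceil2C\ell\rceil+2$. It gives at least $cnk$ iterations with squared gradient at least $cLD/n^2$. So for every $\gamma$, $k$ and $R\ge n$, some *convex* instance with identical data has
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\hat x^t)\|^2\ge\frac{cLD}{\ell R}.$$
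In this metric their term $LD/R$ can be improved by at most a logarithm, which is why Theorem 5.3 discards the first half of the run. On the same class, (4) with tuned $\gamma$ decreases polynomially in $k$.

**Remark 5.7. Warm-up.** An ideal warm-up sets $\Delta_i=\nabla f_i(\hat x^0)-\nabla f(\hat x^0)$. After subtracting a linear function from each $f_i$, this is the case $\zeta_0=0$. Both hard instances already have $\zeta_0=0$, so an ideal warm-up does not help.

**Remark 5.8. Scope.** The lower bounds concern the averaged models of (1)–(2) with constant $\gamma$ and $k$, and the hard instance may depend on these parameters. They do not rule out post-processing or varying schedules. Corollary 5.4 counts communications and makes no claim of linear speedup.

## 6 Conclusion & Future Work

We have determined the communication complexity of VRL-SGD over the whole range from identical to arbitrarily different Hessians. The condition of Liang et al. can be weakened to $k^2\gamma^2L(\rho+\delta)\lesssim1$ and no further. On identical data, the obstacle is disagreement that the algorithm itself creates. It remains open whether some other correction, built only from the previous local trajectories, avoids this cost.

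## A Tools for the Lower Bounds

Symbols introduced in Appendices C to F are local to each appendix.

**Lemma 1.** *For each integer $n\ge0$ there is an $L$-smooth convex quadratic on $\mathbb R$, shared by all workers, with exact gradients and gap $D/2$, such that*
$$|f'(\hat x^t)|^2\ge\tfrac18\min\{LD,\ D/(\tau n)\}\qquad\text{for }t\le nk.$$
*If $\gamma L\ge2$, there is one with $|f'(\hat x^t)|^2\ge LD$ for all $t$.*

*Proof.* Take $f(x)=\lambda x^2/2$ and $\hat x^0=\sqrt{D/\lambda}$. The corrections stay zero, so $|f'(\hat x^t)|^2=(1-\gamma\lambda)^{2t}\lambda D$. For the first claim take $\lambda=\min\{L,1/(2\tau n)\}$, with $1/0=\infty$, and use Bernoulli's inequality. For the second take $\lambda=L$. ∎

**Normalization.** We build functions $F_i$ with parameters $(\tau L,\tau\rho,\tau\delta)$ and gap at most $C_gR$, for a universal $C_g\ge1$. We then set
$$f_i(x)=\frac{a^2}\tau F_i(x/a),\qquad a^2=\frac{\tau D}{2C_gR}.$$
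The $f_i$ have parameters $(L,\rho,\delta)$ and gap at most $D/2$. In the variable $x/a$, VRL-SGD runs on the $F_i$ with learning rate $1/k$, and
$$\|\nabla f\|^2=\frac D{2C_g\tau R}\|\nabla F\|^2.\tag{5}$$

**A clock coordinate.** Both examples have a coordinate $w$ that starts at $0$ and carries no noise. For a small universal $\theta>0$, they contain the term
$$\psi(w)=-w+\frac{\theta w^2}{8R}.$$
We have $\inf\psi=-2R/\theta$ and $|\psi'+1|\le\theta/2$ on $[0,2R]$. Suppose the other terms contribute at most $\theta/2$ in absolute value to $\partial_wF_i$ at the points visited so far. By (3) and induction, the $w$-corrections are then at most $2\theta$ in absolute value, and each of the first $T$ local steps satisfies
$$1-3\theta\le k\cdot(\text{increase of }w)\le1+3\theta.\tag{6}$$
In particular, $w$ stays in $[0,2R]$.

**Two groups.** In both examples the workers form groups $+$ and $-$ of relative sizes $p$ and $1-p$. Members of a group have the same state. The corrections are therefore $(1-p)U$ and $-pU$ for one vector $U$. After normalization, (2) subtracts from $U$ the final model of group $+$ minus that of group $-$.

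## B Rotating Quadratics

Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. Put $\omega=3\pi/2$ and $Q(t)=e^{\omega tJ}$, so that $Q(-1)=J$. For $A_\mu=\operatorname{diag}(\mu,\mu+\lambda)$ and a constant vector $h$, consider
$$\dot z=h-Q(t)A_\mu Q(-t)z,\qquad0\le t\le1.\tag{7}$$
Write $z(1)=\Phi_\mu z(0)+P_\mu h$ and $M_\mu=J(I-P_\mu)$. Since $A_\mu\succeq\mu I$, for $\mu>0$ we have
$$\|\Phi_\mu\|\le e^{-\mu},\qquad\|P_\mu\|\le(1-e^{-\mu})/\mu<1.$$

**Lemma 2.** *There are $\lambda,\mu_0>0$ such that $P_{\mu_0}$ is invertible, $M_{\mu_0}$ has non-real eigenvalues, and $\det M_\mu-1$ vanishes and changes sign at $\mu_0$.*

*Proof.* Put $B=A_\mu+\omega J$. The propagator of (7) from time $s$ to time $t$ is $Q(t)e^{-(t-s)B}Q(-s)$. Let $Z(t)$ be its integral over $s\in[0,t]$, so that $P_\mu=Z(1)$.

Take $\lambda>2\omega$ and $\nu=\sqrt{\lambda^2/4-\omega^2}$. The matrix $B-(\mu+\lambda/2)I$ has square $\nu^2I$, which gives
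$$\operatorname{tr}Z(t)=\int_0^t\operatorname{tr}\big(Q(s)e^{-sB}\big)ds=\int_0^te^{-\mu s}K(s)\,ds,$$
$$K(s)=2e^{-\lambda s/2}\Big(\cos\omega s\cosh\nu s+\frac\omega\nu\sin\omega s\sinh\nu s\Big).$$
Here $|K|\le2$, since $K(s)$ is the trace of a contraction. From $\dot Z=I-QA_\mu Q^{-1}Z$ and Jacobi's formula, $(\det Z)'=\operatorname{tr}Z-(2\mu+\lambda)\det Z$. Hence
$$\det P_\mu=\int_0^1e^{-(2\mu+\lambda)(1-t)}\operatorname{tr}Z(t)\,dt,\qquad\det M_\mu=1-\operatorname{tr}P_\mu+\det P_\mu.\tag{8}$$

As $\lambda\to\infty$, we have $K(s)\to\cos\omega s$ for $s>0$. At $\mu=0$ it follows that $\operatorname{tr}P_\mu\to-1/\omega$, while $|\det P_\mu|\le2/\lambda$. Fix $\lambda$ so large that $\det M_\mu>1$ at $\mu=0$.

As $\mu\to\infty$, we have $\mu\operatorname{tr}P_\mu\to2$ and $|\det P_\mu|\le\mu^{-2}$, so eventually $\det M_\mu<1$. The analytic function $\det M_\mu-1$ therefore changes sign at some $\mu_0>0$. At that point the determinant is $1$ and $|\operatorname{tr}M_{\mu_0}|=|\operatorname{tr}JP_{\mu_0}|<2$. So the eigenvalues are non-real.

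It remains to prove invertibility. For $\omega s\in(0,\pi)$, the sign of $K(s)$ is that of $\cot\omega s+\frac\omega\nu\tanh\nu s$. This function has derivative $\omega(\cosh^{-2}\nu s-\sin^{-2}\omega s)<0$. For $\omega s\in[\pi,3\pi/2]$ we have $K(s)<0$. Thus $\operatorname{tr}Z$ first increases and then decreases, both strictly.

If $\det P_{\mu_0}=0$, the second identity in (8) gives $\operatorname{tr}Z(1)=0$. Then $\operatorname{tr}Z>0$ on $(0,1)$, and the first identity gives $\det P_{\mu_0}>0$. This is a contradiction. ∎

For small $\varsigma>0$, choose $\mu_\pm$ within $\varsigma$ of $\mu_0$ such that $\det M_{\mu_+}>1>\det M_{\mu_-}$. From now on the subscripts $0,+,-$ stand for $\mu_0,\mu_+,\mu_-$. All three matrices $M_\bullet$ have non-real eigenvalues, so each is similar to a multiple of a rotation. Hence there are norms $|\cdot|_\bullet\ge\|\cdot\|$ with
$$|M_\bullet u|_\bullet=\sqrt{\det M_\bullet}\;|u|_\bullet,\qquad\bullet\in\{0,+,-\}.\tag{9}$$

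## C Proof of Theorem 5.1

The minimum in part (a) is at least $\sqrt{L\rho}\,D/R$. If $\gamma L\ge2$, or if $\tau L\le C_0$ for a constant $C_0$, Lemma 1 with $n=R$ proves both parts. So assume $\gamma L<2$ and $\tau L>C_0$. Then $k>C_0/2$.

We fix universal constants in the order
$$(\lambda,\mu_0),\quad(\varsigma,\mu_\pm),\quad\theta,\quad s_1,\quad s_2,\quad s_3,\quad c_*,\quad(C_0,C_1).$$
Each depends only on earlier ones. In particular, we may assume $\theta\le\varsigma$ and $k,s_2\ge1/\theta$. In this appendix, $O(\cdot)$ hides only constants determined by $(\lambda,\mu_0)$.

**Step 1: the objective.** Choose a smooth path of matrices $A(s)$, $s\ge0$, as follows:

- it equals $A_+$ on $[0,1]$ and moves along a segment to $A_-$ on $[1,s_1]$;
- it equals $A_-$ on $[s_1,s_2]$ and moves along a segment to $I$ on $[s_2,s_3]$;
- it equals $I$ afterwards.

By making both moves slowly in $\log s$, we ensure $\|sA'(s)\|+\|s^2A''(s)\|\le\theta$. This fixes $s_1$ and $s_3/s_2$ and leaves $s_2$ free. For $G(z)=\frac12z^\top A(\|z\|)z$, differentiation gives
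$$\|\nabla G(z)-A(\|z\|)z\|\le\theta\|z\|,\qquad\|\nabla^2G(z)-A(\|z\|)\|\le3\theta.\tag{10}$$

Let $\beta(z)=\sqrt{1+\|z\|^2}/(6s_2)$. Then $\|\nabla\beta\|\le\theta\min\{1,\|z\|\}$ and $0\prec\nabla^2\beta\preceq\theta I$. Also $0\le\beta\le1/3$ when $\|z\|\le s_2$. Let $\Xi(t)=\max_{|s|\le1}(st-s^2/2)$ be the Huber function. Put
$$\eta^2=c_*\min\{1,\tau\rho+1/R\},\qquad\Lambda=c_*\tau L,\qquad m=c_*\tau\rho.$$
We have $m\le\Lambda\le k$, and we can make $\Lambda$ as large as we wish through $C_0$.

One further term is needed only for very long periods. If $\tau\rho<C_1\ell$, let $S=0$. Otherwise let $S$ be even, with $S(0)=0$ and $S'(t)=\min\{mt,(2-t)_+\}$ for $t\ge0$. In both cases $|S|,|S'|\le2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ for $w\le1/2$ and $0$ for $w\ge3/4$.

Write points of $\mathbb R^4$ as $X=(w,\eta z,\eta y/\sqrt\Lambda)$, with $z=(z^{(1)},z^{(2)})$. Define
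$$F(X)=\psi(w)+\eta^2\Big[G\big(Q(-w)z\big)+\Xi\big(y-\beta(z)\big)-\chi(w)S(z^{(1)})\Big].$$
Start at $(w,z,y)=(0,0,\beta(0))$. The gap is at most $2R/\theta+2$.

We check the curvature. The function $G(Q(-w)z)$ is smooth, periodic in $w$, and equal to $\|z\|^2/2$ for $\|z\|\ge s_3$. So its $w$-derivative and all its second derivatives are bounded. By (10), its Hessian in $z$ is at least $2\theta I$. By a Schur complement, $G(Q(-w)z)-\frac\theta2\|z\|^2+Cw^2$ is convex.

The function $\Xi(y-\beta(z))+\frac\theta2\|z\|^2$ is a maximum of convex functions, and its gradient is $C$-Lipschitz. The term containing $S$ has a $Cm$-Lipschitz gradient in $X$. Therefore $F$ is $C\Lambda$-smooth, and it is weakly convex with parameter
$$\big(C\eta^2-\theta/(4R)\big)_++Cm.$$
For small $c_*$ these two parameters are at most $\tau L$ and $\tau\rho$. Also $|\partial_wF-\psi'|\le C\eta^2\le\theta/2$, so (6) holds.

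We express the corrections in the coordinates $(w,z,y)$ as well. Apart from the term containing $S$, the gradient that drives $z$ is
$$g=\nabla_z\big[G(Q(-w)z)+\Xi(y-\beta(z))\big],\qquad\|g\|\le K_0\|z\|,\quad K_0=\lambda+\mu_0+3.$$

**Step 2: the noise.** Let $\xi$ be uniform on $\{\pm1\}$ for every worker, and let $f(x,\xi)=f(x)+\xi b(x)$. Here $b$ is smooth and supported in a small ball around the starting point. Its gradient has its largest norm at that point, and there it points along $-z^{(1)}$. Scale $b$ so that the first step moves $z$ to $(\xi\iota,0)$, where
$$\iota=\min\{\theta,\gamma\sigma/a\}.$$
Then $\|\nabla b\|\le a\eta\iota/\gamma\le\sigma$. Since $a^2\le\tau D$ and $\tau L\ge1$, we have $(\gamma\sigma/a)^2\ge\sigma^2/(k^2LD)$. Hence $\log(1/\iota)\le C\ell$.

By (6), the workers leave the small ball after one step and do not return. All later gradients are exact, and the first sample splits the workers into two groups. With probability at least $1/2$ we have $p\in[1/4,3/4]$. This follows from Chebyshev's inequality for $N\ge8$ and from direct counting for $N\le7$. We condition on this event.

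**Step 3: the first period.** The corrections are zero and $F$ is even in $z$. So after $j$ steps the two groups are at opposite points $\pm z^j$. The term containing $S$ can only increase $|z^{(1)}|$, and by at most $2/k$ per step. Thus, for $j\ge1$,
$$(1-K_0/k)\|z^j\|\le\|z^{j+1}\|\le(1+K_0/k)\|z^j\|+2/k.$$
It follows that $\|z^j\|=O(1)$ and $\|z^k\|\ge c\max_j\|z^j\|\ge c\iota$.

If $S\ne0$, we claim that $\|z^k\|\ge c$. It suffices to refute the hypothesis that $\|z^j\|\le1/(8K_0)$ for all $j\le k/3$. During those steps $\chi=1$. For large $C_1$ we have $m\ge8K_0$, so
$$S'(t)\ge\min\{mt,1\}\ge8K_0t\qquad\text{for }0\le t\le1/(8K_0).$$
As long as $|z^{(2)}|\le z^{(1)}$, this gives $\|g\|\le S'(z^{(1)})/4$. So the inequality $|z^{(2)}|\le z^{(1)}$ persists, and each step increases $z^{(1)}$ by at least $\frac3{4k}\min\{mz^{(1)},1\}$.

Since $m\le k$, the coordinate reaches $1/m$ within $2+Ck\ell/m$ steps. For large $C_0$ and $C_1$ this is at most $k/12$. After $\lceil k/5\rceil$ further steps it exceeds $1/8$, which refutes the hypothesis.

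**Step 4: growth and saturation.** Let $w_r$ be the clock value at the $r$-th communication. Let $\bar z_r$ and $u_r$ be the $z$-parts of the common model and of $U$ at that time, both multiplied by $Q(-w_r)$. By Step 3,
$$\|\bar z_1\|\le\|u_1\|=2\|z^k\|=O(1).$$

Suppose that $r\ge1$ and $\|\bar z_r\|\le|u_r|_0$. We describe the following period in the frame rotated by $Q(-w_r)$. In this period $\chi=0$, so each worker follows
$$z^{j+1}=z^j+(h-g^j)/k,\qquad z^0=\bar z_r,\qquad h\in\{(1-p)u_r,\,-pu_r\}.$$
Therefore $\|z^j\|\le K_1\|u_r\|$ with $K_1=O(1)$. Suppose also that $K_1\|u_r\|\le s_2$. Then (6) and (10) give
$$g^j=Q(j/k)\,A(\|z^j\|)\,Q(-j/k)\,z^j+O(\theta\|u_r\|).$$

We may replace $A(\|z^j\|)$ by a constant matrix $A_\bullet$, with total error $O(\varepsilon_\bullet\|u_r\|)$, in three situations:

- always, with $\bullet=0$ and $\varepsilon_0=\varsigma$;
- if $\|u_r\|\le1/K_1$, with $\bullet=+$ and $\varepsilon_+=\theta$;
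- if $\|u_r\|\ge s_1/\theta$, with $\bullet=-$ and $\varepsilon_-=\theta$, because the matrices differ only where $\|z^j\|\le s_1\le\theta\|u_r\|$.

The recursion is then a perturbed Euler scheme for (7) with step $1/k\le\theta$. By (6), the next frame differs from the present one by the factor $J+O(\theta)$. Gronwall's inequality gives
$$\big(\bar z_{r+1},\ u_{r+1},\ z_+^k-z_-^k\big)=\big(J\Phi_\bullet\bar z_r,\ M_\bullet u_r,\ P_\bullet u_r\big)+O(\varepsilon_\bullet\|u_r\|).\tag{11}$$

First take $\bullet=0$ and $\varsigma$ small. Using (9), $\|\Phi_0\|\le e^{-\mu_0}$ and the invertibility of $P_0$, we obtain
$$\|\bar z_{r+1}\|\le|u_{r+1}|_0,\qquad\tfrac12|u_r|_0\le|u_{r+1}|_0\le2|u_r|_0,\qquad\|z_+^k-z_-^k\|\ge c\|u_r\|.\tag{12}$$
Next take $\theta$ small in terms of $\mu_\pm$. The other two cases of (11) give
$$|u_{r+1}|_+\ge(1+c)|u_r|_+\ \text{ if }\|u_r\|\le1/K_1,\qquad|u_{r+1}|_-\le|u_r|_-\ \text{ if }\|u_r\|\ge s_1/\theta.\tag{13}$$

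By (12) and (13), $|u_{r+1}|_-\le\max\{|u_r|_-,Cs_1/\theta\}$, where $C$ does not depend on $s_2$. We can therefore choose $s_2$ so that $K_1\|u_r\|\le s_2$ persists. This closes the induction on both suppositions. It also keeps every worker in $\|z\|\le s_2$.

In the same way, $|u_{r+1}|_+\ge\min\{(1+c)|u_r|_+,c\}$. Since $\|u_1\|\ge c\iota$, we get $\|u_r\|\ge c$ after $C\ell$ periods. By (12), **the two groups are at $z$-distance at least $c$ just before the $r$-th communication, for every $r\in[C\ell,R]$.** If $S\ne0$, Step 3 shows that this holds for every $r\in[1,R]$.

**Step 5: the gradient at the average.** Write the $y$-correction of worker $i$ as $\Lambda q_i$. We claim that each period starts with a common value $y^0\in[0,1/3]$ and with $|q_i|\le1/3$. Given this, induction on $j$ shows that $y_i^j\in[-1/3,2/3]$. The argument of $\Xi$ then stays in its quadratic region, and
$$y_i^{j+1}=(1-\Lambda/k)\,y_i^j+(\Lambda/k)\big(\beta(z_i^j)+q_i\big).\tag{14}$$
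Thus $y_i^k=(1-\alpha)y^0+\alpha(q_i+\tilde\beta_i)$, where $\alpha=1-(1-\Lambda/k)^k$ and $\tilde\beta_i\in[0,1/3]$. The average of these values lies in $[0,1/3]$. The new $q_i$ is
$$\Big(1-\frac\alpha\Lambda\Big)q_i-\frac\alpha\Lambda\Big(\tilde\beta_i-\frac1N\sum_l\tilde\beta_l\Big),$$
which lies in $[-1/3,1/3]$. This proves the claim.

Let $\hat y^j$, $\hat z^j$ and $\hat\beta^j$ be the averages of $y_i^j$, $z_i^j$ and $\beta(z_i^j)$. Apart from the single noisy step, each $z_i$ moves by at most $C/k$ per step. Averaging (14) therefore gives
$$|\hat y^j-\hat\beta^j|\le(1-\Lambda/k)^{j-1}+C/\Lambda\le C/\Lambda\qquad\text{for }j\ge k/2.$$

Consider a period that ends with the groups at distance at least $c$. After reducing $c$, they are also at distance at least $c$ during its last $ck$ steps. The function $\beta$ is strongly convex on the ball of radius $s_2$, and $p(1-p)\ge3/16$. So $\hat\beta^j-\beta(\hat z^j)\ge c$ during those steps. For large $C_0$ we conclude that $\Xi'(\hat y^j-\beta(\hat z^j))\ge c$.

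The last component of $\nabla F$ is $\eta\sqrt\Lambda\,\Xi'$. The first has absolute value at least $1/2$. Hence $\|\nabla F\|^2\ge c(1+\eta^2\Lambda)$ at the average model. By (5), this is part (a).

**Step 6: the early communications.** Add a quadratic from Lemma 1 in an independent fifth coordinate. The total gap is then at most $D$.

If $S\ne0$, Step 5 covers all $r\ge1$, and the choice $n=0$ covers $r=0$. If $S=0$, take $n=\lceil C\ell\rceil$. Since $\tau\rho<C_1\ell$, for $r\le n$ the fifth coordinate gives
$$\|\nabla f(\hat x_r)\|^2\ge\tfrac18\min\{LD,D/(\tau n)\}\ge c\rho D/\ell^2.$$
Together with part (a), this proves part (b). ∎

## D Proof of Theorem 5.2

If $\gamma L\ge2$ or $\tau\sqrt{L\delta}\le C_0$, use Lemma 1 with $n=R$. Otherwise, with $\theta$ small and then $C_0$ large, put
$$\Lambda=\frac{\tau L}8,\quad b=\frac{\theta\tau\delta}{16},\quad m=\sqrt{\Lambda b},\quad u_*=\sqrt m,\quad\kappa=\frac{u_*}\Lambda,\quad z_*=-\frac{u_*}b.$$
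Then $b\le\theta\Lambda$ and $m\le\Lambda\le k/4$. We can make $m$ as large as we wish through $C_0$. In particular, $\kappa\le b$ and $b\ge1/\Lambda$.

Let $p=\lfloor N/2\rfloor/N\in[1/3,1/2]$. Give $pN$ workers the label $s_i=1-p$ and the others the label $s_i=-p$. Let $g(z)=\Lambda z^2/2$ for $z\ge0$ and $g(z)=\Lambda z^2$ for $z<0$. Define
$$F_i(w,z)=\psi(w)+g(z)-s_i\Big[\kappa w(z-z_*)+\frac b2(z-z_*)^2\Big],$$
and start at $(0,z_*)$.

The average $F=\psi+g$ is convex. The bracket is $2b$-smooth and has zero gradient at the start. So smoothness and similarity hold with parameters $\tau L$ and $\tau\delta$, and $\zeta_0=0$. The gap is $2R/\theta+(\Lambda/b)^{3/2}\le CR$. At the start, $|g'(z_*)|\ge u_*$.

Let $(w_r,z_r)$ be the $r$-th communicated model, and let $s_iU_r$ be the $z$-corrections. Put $u_r=U_r+u_*+\kappa w_r$. A local step increases $z$ by $v/k$, where
$$v=s_i\big(u_r+\kappa(w-w_r)\big)-\big(g'(z)-s_ibz\big).\tag{15}$$
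The last bracket vanishes at $z=0$ and has slopes in $[\Lambda/2,3\Lambda]$. We show by induction that $u_r\in[u_*,2u_*]$ and $|z_r|\le|z_*|$. Both hold for $r=0$.

While (6) holds, the first term of (15) is at most $3u_*$ in absolute value. Since $|z_*|\ge6u_*/\Lambda$, every step preserves $|z|\le|z_*|$. This in turn gives $|\partial_wF_i-\psi'|\le2\kappa|z_*|=2/m\le\theta/2$, so (6) continues to hold.

From (15) and (6),
$$|v^{j+1}|\le\Big(1-\frac\Lambda{2k}\Big)|v^j|+\frac{2\kappa}k,\qquad|v^0|\le6\Lambda^2u_*.$$
For large $\Lambda$ this gives $|v^k|\le6\Lambda^2e^{-\Lambda/2}u_*+4\kappa/\Lambda\le\theta u_*$, and also $2\kappa\le\theta u_*$. We now solve (15) at the end of the period, using $b\le\theta\Lambda$. With absolute constants in $O(\cdot)$,
$$\Lambda z_+^k=(1-p)u_r+O(\theta u_*),\qquad\Lambda z_-^k=-\tfrac p2u_r+O(\theta u_*).$$
Consequently,
$$u_{r+1}=u_r+\frac{u_*-(1-p/2)u_r+O(\theta u_*)}\Lambda,\qquad\Lambda z_{r+1}=\frac{p(1-p)}2u_r+O(\theta u_*).$$

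Since $1/(1-p/2)\in[6/5,4/3]$, the first identity makes $u_{r+1}$ a convex combination of $u_r$ and a point of $[u_*,2u_*]$. This closes the induction. The second identity gives $g'(z_{r+1})\ge u_*/10$. Thus $\|\nabla F\|^2\ge m/100\ge c\tau\sqrt{L\delta}$ at every communicated model, and (5) finishes the proof. ∎

## E Proof of Theorem 5.3

We first analyze one period. The coefficient $1$ in (17) and the coefficient $1/4$ in (18) are both needed exactly.

**Lemma 3.** *Let $\phi$ be $\Lambda$-smooth and $\theta$-weakly convex, where $\theta=1/\Lambda\le1/4$, and let $k\ge16\Lambda$. Define $z^0=x$, $v^j=-\nabla\phi(z^j)$ and $z^{j+1}=z^j+v^j/k$. For any point $y$, put*
$$a=\|v^0\|^2,\qquad E=\frac1k\sum_{j<k}\|v^j\|^2,\qquad\mathcal E=\theta E+\Lambda\|y-z^k\|^2.$$
*Then $\theta a/8\le E\le2a$ and $\|y-x\|^2\le E+2\mathcal E$. Moreover, for every $u$,*
$$\phi(y)\le\phi(x)-E/2+\mathcal E,\tag{16}$$
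$$\phi(y)\le\phi(x)-\|y-x\|^2-\theta a/32+C\mathcal E,\tag{17}$$
$$\phi(y)\le\phi(u)+(1/4+C\theta)\|u-x\|^2+C\mathcal E.\tag{18}$$

*Proof.* The gradient step is $(1+\theta/k)$-Lipschitz, so
$$(1-\Lambda/k)\|v^j\|\le\|v^{j+1}\|\le(1+\theta/k)\|v^j\|.$$
The right inequality gives $E\le2a$, $\|v^j\|^2\ge(1-2\theta)\|v^k\|^2$ and $\|v^k\|^2\le2E$. The left gives $\|v^j\|^2\ge a/2$ for $j<n:=\lceil\theta k/4\rceil$, and hence $E\ge\theta a/8$. By Cauchy–Schwarz, $\|z^j-x\|^2\le E$.

Smoothness and Young's inequality give $\phi(y)\le\phi(z^k)+\mathcal E$ and $\|y-x\|^2\le\|z^k-x\|^2+2\mathcal E$. So it suffices to treat $y=z^k$.

The function $\varphi=\phi+\frac\theta2\|\cdot\|^2$ is convex and $k$-smooth. It therefore satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\varphi(z)\ge\varphi(z')+\langle\nabla\varphi(z'),z-z'\rangle+\tfrac1{2k}\|\nabla\varphi(z)-\nabla\varphi(z')\|^2.$$
Take $z=z^j$ and $z'=z^{j+1}$, expand, and use $2\langle v^j,v^{j+1}\rangle\le\|v^j\|^2+\|v^{j+1}\|^2$. This gives
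$$\phi(z^j)-\phi(z^{j+1})\ge\frac1{2k}\big(\|v^j\|^2+(1-\theta)\|v^{j+1}\|^2\big).\tag{19}$$
Summing (19) proves (16). It also gives $\phi(x)-\phi(z^k)\ge E-\theta a/32-\theta E$. With $d=z^k-x$, we have
$$E-\|d\|^2=\frac1k\sum_{j<k}\|v^j-d\|^2\ge\frac1k\sum_{j<n}\Big(\frac a4-E\Big)\ge\frac{\theta a}{16}-\theta E.$$
These two bounds prove (17).

For (18), let $B=E+\|u-x\|^2$. Weak convexity gives
$$\phi(z^j)-\phi(u)\le\langle v^j,u-z^j\rangle+\theta B.\tag{20}$$
Averaging over $j<k$ and telescoping,
$$\frac1k\sum_{j<k}\phi(z^j)-\phi(u)\le\tfrac12\|u-x\|^2-\tfrac12\|u-z^k\|^2+2\theta B.$$
By (19), $\phi(z^j)\ge\phi(z^k)+\frac{k-j}k(1-3\theta)\|v^k\|^2$. Therefore
$$\phi(z^k)-\phi(u)\le\tfrac12\|u-x\|^2-\tfrac12\|u-z^k\|^2-\tfrac12\|v^k\|^2+5\theta B.$$
Inequality (20) at $j=k$ bounds the same quantity by $\frac12\|u-z^k\|^2+\frac12\|v^k\|^2+\theta B$. The mean of the two bounds gives (18). ∎

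*Proof of Theorem 5.3.* Multiply every $f_i$ by $\tau$, so that the learning rate becomes $1/k$. Put $\Lambda=\Lambda_0+\tau L$ and $\theta=1/\Lambda$, where the constant $\Lambda_0\ge4$ is chosen below. Since $\rho+\delta\le3L$, suitable constants in the hypotheses give $\tau(\rho+\delta)\le\theta$ and $k\ge16\Lambda$. Each $f_i$ is now $\Lambda$-smooth and $\theta$-weakly convex.

We stack one vector per worker and use the inner product $\frac1N\sum_i\langle\cdot_i,\cdot_i\rangle$. A single point is identified with the constant stack. The map $q(x)=(\nabla f_i(x)-\nabla f(x))_i$ is $\theta$-Lipschitz.

Let $h_r$ be the stack of corrections used in the period that starts at $\hat x_r$. That period runs SGD on
$$\phi_r(y)=\frac1N\sum_if_i(y_i)-\langle h_r,y\rangle,$$
which equals $f$ on constant stacks. Let $y_r$ be its final stack. For the analysis we also run one extra period, with index $R$. Put
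$$d_r=y_r-\hat x_r,\qquad\bar d_r=\hat x_{r+1}-\hat x_r,\qquad e_r=y_r-\hat x_{r+1},\qquad H_r=\|h_r-q(\hat x_r)\|^2.$$
Then $\|d_r\|^2=\|\bar d_r\|^2+\|e_r\|^2$ and $h_{r+1}=h_r-e_r$.

Apply Lemma 3 to $(\phi_r,\hat x_r,y_r)$, and call the resulting quantities $a_r,E_r,\mathcal E_r$. We have $a_r=\|\nabla f(\hat x_r)\|^2+H_r$ and $\theta\|d_r\|^2\le C\mathcal E_r$. The noise is centered and the gradient step is $(1+\theta/k)$-Lipschitz. So $y_r$ is within mean squared distance $2\nu^2$ of the noise-free endpoint, where $\nu^2=\tau^2\sigma^2/k$. Hence
$$\mathbb E\,\mathcal E_r\le\theta\,\mathbb EE_r+2\Lambda\nu^2.\tag{21}$$

**The averaging step.** Let $g=h_r-q(\hat x_{r+1})$. Weak convexity of $\phi_r$ at $\hat x_{r+1}$ gives
$$f(\hat x_{r+1})\le\phi_r(y_r)+\langle g,e_r\rangle+\tfrac\theta2\|e_r\|^2.$$
Here $2\langle g,e_r\rangle=\|g\|^2-H_{r+1}+\|e_r\|^2$. By Young's inequality, $\|g\|^2\le(1+\theta/128)H_r+C\theta\|\bar d_r\|^2$. Therefore
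$$f(\hat x_{r+1})\le\phi_r(y_r)+\tfrac12\big(H_r-H_{r+1}+\|e_r\|^2\big)+\frac{\theta a_r}{256}+C\mathcal E_r.\tag{22}$$

**A first potential.** Let $V_r=f(\hat x_r)-\inf f+H_r/2$. Combining (22) with the mean of (16) and (17) gives
$$V_{r+1}\le V_r-E_r/4+C\mathcal E_r.$$
This $C$ does not depend on $\Lambda_0$, so we fix $\Lambda_0$ with $C\theta\le1/8$. Summing and using (21),
$$\sum_{r\le R}\mathbb EE_r\le C(V_0+R\Lambda\nu^2),\qquad\sum_{r\le R}\mathbb E\,\mathcal E_r\le C(\theta V_0+R\Lambda\nu^2).\tag{23}$$

**A second potential.** Lemma 3 holds pathwise, so in (18) we may take the future point $u=\hat x_{r+2}$. This gives
$$\phi_r(y_r)\le f(\hat x_{r+2})+\tfrac12\|\bar d_r\|^2+\tfrac12\|\bar d_{r+1}\|^2+C(\mathcal E_r+\mathcal E_{r+1}).$$
Add to this (22) for periods $r$ and $r+1$, and (17) for period $r+1$. All function values cancel. With
$$W_r=\tfrac12\big(H_r+H_{r+1}+\|d_r\|^2\big)+\frac{\theta a_r}{256},$$
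what remains implies
$$W_{r+1}+\frac{\theta a_{r+1}}{64}\le W_r+C(\mathcal E_r+\mathcal E_{r+1}).$$

Since $H_{r+1}\le C(H_r+\|d_r\|^2)$, Lemma 3 gives $W_r\le C(H_r+E_r+\mathcal E_r)\le C(a_r+\mathcal E_r)$. So
$$(1+c\theta)W_{r+1}+\frac{\theta a_{r+1}}{128}\le W_r+C(\mathcal E_r+\mathcal E_{r+1}).$$
Iterate this up to $n=\lfloor R/2\rfloor$, and then sum it over the remaining periods. By (23), $\mathbb EW_0\le C(V_0+R\Lambda\nu^2)$, and we obtain
$$\sum_{r=n+1}^R\mathbb Ea_r\le C\Lambda\Big(e^{-cn/\Lambda}\,\mathbb EW_0+\sum_{r\le R}\mathbb E\,\mathcal E_r\Big)\le C\big(1+\Lambda e^{-cR/\Lambda}\big)V_0+CR\Lambda^2\nu^2.$$
In the original units, $a_r\ge\tau^2\|\nabla f(\hat x_r)\|^2$ and $V_0\le\tau D+\tau^2\zeta_0^2/2$. Dividing by $\tau^2\lceil R/2\rceil$ completes the proof. ∎

## F Proof of Corollary 5.4 and Inequality (4)

*Proof of Corollary 5.4.* Put $\kappa=\rho+\delta$. For the upper bound, take
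$$\tau=\frac c{\sqrt{L\kappa}},\qquad k=\Big\lceil C\sqrt{L/\kappa}+\frac{CL\sigma^2}{\kappa\epsilon}\Big\rceil,\qquad R=\Big\lceil\frac{C\sqrt{L\kappa}\,D}\epsilon\Big\rceil.$$
The exponential term in Theorem 5.3 tends to zero with $\epsilon$. So the bound is at most $\epsilon$ once $\epsilon$ is small.

For the lower bound, take $R=\lfloor c\sqrt{L\kappa}\,D/\epsilon\rfloor$. If $\delta\ge\rho$, Theorem 5.2 applies for small $\epsilon$. If $\rho>\delta$, use Theorem 5.1(b). There $\ell^2=O(\epsilon^{-2/3})$, so the second term of the minimum is inactive for small $\epsilon$. In both cases $\mathbb E\min_{r\le R}\|\nabla f(\hat x_r)\|^2>\epsilon$ when $c$ is small. The same instance rules out every smaller $R$. ∎

*Proof of (4).* Let $z^j$ be the gradient descent path from the last communicated model. The gradient step is $(1+\gamma\rho)$-Lipschitz. So each local model, and hence their average, is within mean squared distance $e^2k\gamma^2\sigma^2$ of $z^j$. The same bound holds for $\frac1N\sum_i\mathbb E\|x_i^t-\hat x^t\|^2$.

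For $\gamma L\le1$, the standard descent inequality (Liang et al., 2019, Appendix C) reads
$$\mathbb Ef(\hat x^{t+1})\le\mathbb Ef(\hat x^t)-\frac\gamma2\mathbb E\|\nabla f(\hat x^t)\|^2+\frac{\gamma L^2}{2N}\sum_i\mathbb E\|x_i^t-\hat x^t\|^2+\frac{\gamma^2L\sigma^2}{2N}.$$
Summing it gives (4).

Finally, $\|\nabla f(z^k)\|\le e\|\nabla f(z^j)\|$ for $j<k$. Therefore
$$\mathbb E\|\nabla f(\hat x_{r+1})\|^2\le C\,\mathbb E\|\nabla f(\hat x^{rk+j})\|^2+Ck\gamma^2L^2\sigma^2.$$
Averaging over $j$ and $r$ transfers (4), up to a constant, to the communicated models. ∎
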